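# The Complexity of Optimizing the Exact ELBO in Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the exact evidence lower bound (ELBO) of a semi-implicit family contains an intractable marginal score. Convergence guarantees for methods that learn this score are conditional on its accuracy. We determine whether any algorithm can avoid such a condition. We prove that finding an approximate stationary point of the exact ELBO is polynomial-time equivalent to statistical zero knowledge (SZK). Hardness holds for a standard Gaussian posterior with one trainable parameter, the conditional variance, although the ELBO is then smooth and strongly concave. For algorithms that only evaluate and differentiate the generator, the query complexity is unconditionally $(1+\rho)^{d/2+o(d)}$, where $d$ is the dimension and $\rho$ is the signal-to-noise ratio of the conditional layer. The original semi-implicit surrogate bound attains this exponent. Finally, under a standard cryptographic assumption, we construct posteriors that exact ELBO gradient ascent recovers in polynomially many steps, while every efficient sampler remains at KL divergence $\Omega(d)$.

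## 1 Introduction

Black-box variational inference (VI) rests on a simple computational fact. If the ELBO is smooth and has an unbiased gradient estimator of moderate variance, stochastic gradient ascent finds an approximate stationary point in polynomial time.

Semi-implicit variational inference (SIVI) mixes an explicit conditional distribution over the output of a neural generator (Yin and Zhou, 2018). The resulting marginal is easy to sample, but its score is unavailable, so the usual gradient estimator cannot be formed. SIVI therefore optimizes a surrogate bound. Later methods return to the exact ELBO and estimate the score by Markov chain Monte Carlo (UIVI; Titsias and Ruiz, 2019) or by learned importance sampling (AISIVI; Pielok et al., 2025).

Denoising Implicit Variational Inference (DIVI; Wang et al., 2026) learns the score by regression. Its convergence theorem bounds the average squared gradient by the usual optimization term plus the average score error. This isolates a question behind the whole line of work. Is the second term a weakness of present estimators, or is local optimization of the exact ELBO itself intractable? Hardness of score estimation would not settle this. A gradient needs only a few linear functionals of the score, and an optimizer need not compute gradients at all.

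We answer the question with three results.

- **An exact complexity classification.** Stationary points of the semi-implicit ELBO can be found in randomized polynomial time if and only if $\mathsf{SZK}=\mathsf{BPP}$. Fitting a single variance is already complete. Fitting it for networks with two hidden layers, the depth used in the DIVI experiments, would solve quadratic residuosity and decisional Diffie–Hellman.
- **A sharp unconditional exponent.** In the query model, which contains all four methods above, the logarithm of the optimal cost is asymptotic to the Shannon capacity of the conditional layer.
- **Hardness for every alternative method.** Changing the objective, retraining the generator or abandoning VI cannot in general match exact ELBO ascent. This holds even when the ELBO is concave and the family nearly contains the posterior.

## 2 Background

### 2.1 Semi-implicit Variational Family

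Let $q_\phi$ be the law of
$$z=\mu_\phi(\epsilon)+\sigma_\phi(\epsilon)\odot u\in\mathbb R^d,$$
where $\epsilon$ and $u$ are independent standard Gaussian vectors. We write $H$ and $h$ for discrete and differential entropy, in nats. The exact ELBO is
$$\mathcal L(\phi)=\mathbb E_{q_\phi}\log p(\mathcal D,z)+h(q_\phi).$$

The parameter ranges over a box $\Phi$ on which $\mathcal L$ is $L$-smooth. With $\Pi$ the projection onto $\Phi$, we call $\phi$ *$\delta$-stationary* if
$$\|G(\phi)\|\le\delta,\qquad G(\phi)=L\big[\Pi(\phi+\nabla\mathcal L(\phi)/L)-\phi\big].$$
Since $\|G\|\le\|\nabla\mathcal L\|$, our lower bounds also apply to the ordinary gradient norm.

### 2.2 Statistical Zero Knowledge

$\mathsf{SZK}$ is the class of promise problems with statistical zero-knowledge proofs. Its subclass $\mathsf{SZK}_{\mathsf L}$ restricts the verifier and simulator to logarithmic space. It contains quadratic residuosity, decisional Diffie–Hellman and graph isomorphism. We use $\mathsf{BPP}$ for promise problems solvable in randomized polynomial time.

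*Entropy approximation* is the following task: given a Boolean circuit $f$ with uniform input $U$, estimate $H(f(U))$ within an additive constant. We use two published facts.

**Fact 1** (Goldreich and Vadhan, 1999; Goldreich et al., 1999). Entropy approximation is equivalent to $\mathsf{SZK}$ under polynomial-time Turing reductions.

**Fact 2** (Dvir et al., 2011). Entropy approximation for maps whose coordinates are polynomials of degree at most three over $\mathbb F_2$ is hard for $\mathsf{SZK}_{\mathsf L}$.

Taking independent copies of $f$ converts constant accuracy into inverse-polynomial accuracy.

## 3 Methodology

Our main reduction uses a problem that we call *variance fitting*. The mean network $\mu$ is given and satisfies $\|\mu(\epsilon)\|_\infty\le1/2$. The posterior is $\mathcal N(0,I_d)$, and
$$z=\mu(\epsilon)+\sqrt\tau\,u,\qquad\tau\in[1/2,1].$$

**Proposition 3.1.** *Every variance-fitting problem satisfies*
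$$|\mathcal L'|\le d/2,\qquad -8d^2\le\mathcal L''\le-d/4.$$
*The target score, the marginal score and $\partial z/\partial\tau$ all have fourth moments $O(d^2)$.*

We take $L=8d^2$. The smoothness and moment assumptions of Wang et al. (2026) thus hold with polynomial constants, and bisection would solve the problem given exact gradients. We show that its solution nevertheless reveals the entropy of an arbitrary circuit.

**Encoding step.** Let $\mathfrak c(\tau)$ be the mutual information between a uniform $x\in\{\pm1/2\}$ and its observation in Gaussian noise of variance $\tau$. This function is strictly decreasing, with $|\mathfrak c'|\le1/2$ on $[1/2,1]$. Fix a rational $\beta$ and an integer $A\ge4$ such that
$$[\beta\log2,\ (\beta+2/A)\log2]\subset[\mathfrak c(15/16),\ \mathfrak c(7/8)].$$

Given a circuit $f$ with $n$ input bits and an integer $t$, put $d=Ant$ and $b=\lceil\beta d\rceil$. Let $Y$ consist of $t$ independent outputs of $f$ and $b$ further uniform bits. Then
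$$H(Y)=tH(f(U))+b\log2=d\,\mathfrak c(\tau_Y)$$
for a unique $\tau_Y\in[7/8,15/16]$. Generate the at most $d$ seed bits of $Y$ from the signs of $\epsilon$. Choose a uniformly random affine map $T$ over $\mathbb F_2$ with $d$ outputs, and define the codewords
$$c(y)=\tfrac12(-1)^{T(y)}.$$

**Proposition 3.2.** *One can construct in polynomial time a ReLU network $\mu$, with $\|\mu\|_\infty\le1/2$, that equals $c(Y)$ with probability at least $1-d^{-2}$. If $f$ has degree at most three, the network has two hidden layers and polynomially bounded weights. With probability at least $0.99$ over $T$,*
$$\mathcal L(\tau_Y)-\mathcal L(\tau)\ \ge\ \frac d{32}|\tau-\tau_Y|-C\sqrt{nd}\qquad\text{for all }\tau\in[1/2,1],$$
*where $C$ is an absolute constant.*

The mechanism is a decoding threshold. Below $\tau_Y$, the mixture components are distinguishable, and added noise gains more entropy than it costs in expected log density. Above $\tau_Y$ they overlap, and the balance reverses. The ELBO therefore peaks where channel capacity equals source entropy.

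**Decoding step.** Inverting the relation between $\tau_Y$ and $H(Y)$ gives the reduction.

> **Algorithm 1: Entropy approximation by variance fitting**
>
> 1. Given $f$, choose a sufficiently large $t$, polynomial in the size of $f$.
> 2. Draw $T$ and construct the network of Proposition 3.2.
> 3. Run the ELBO optimizer to obtain $\hat\tau$.
> 4. Return $\big(d\,\mathfrak c(\hat\tau)-b\log2\big)/t$.

## 4 Theoretical Analysis

We first specify the general computational problem. It allows any number of trainable weights, variances that depend on $\epsilon$, and non-log-concave posteriors.

**Assumption 1 (instances of size $N$).**

- The dimensions of $z,\epsilon,\phi$ and the numbers $L,1/\delta$ are at most $N$. The side lengths of $\Phi$ lie in $[1/N,N]$.
- We have $\|\mu_\phi\|_\infty\le N$ and $\sigma_\phi\in[1/N,N]^d$. Both maps are $2^N$-Lipschitz in $\epsilon$.
- We have $|\log p(\mathcal D,0)|\le N$ and $\|\nabla_z\log p(\mathcal D,z)\|\le N(1+\|z\|)$.
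- The input includes programs that evaluate $\mu_\phi$, $\sigma_\phi$ and $\log p(\mathcal D,\cdot)$ in time polynomial in $N$ and the number of bits of precision.

Algorithms may be randomized and must succeed with probability at least $2/3$.

**Theorem 4.1.** *Finding a $\delta$-stationary point under Assumption 1 is equivalent to $\mathsf{SZK}$ under randomized polynomial-time Turing reductions. More precisely:*

*(a) With an $\mathsf{SZK}$ oracle, such a point can be found in time $\operatorname{poly}(N)$.*

*(b) Fix $\alpha>0$. For variance fitting with ReLU mean networks, it is $\mathsf{SZK}$-hard to return a point that is either $(d/50)$-stationary or has ELBO within $d^{1-\alpha}$ of the maximum.*

*(c) The task in (b) remains $\mathsf{SZK}_{\mathsf L}$-hard for networks with two hidden layers and polynomially bounded weights.*

Every point is $(d/2)$-stationary by Proposition 3.1, so even a constant-factor improvement on the trivial guarantee is hard. In the other direction, $\mathsf{BPP}^{\mathsf{SZK}}\subseteq\mathsf{AM}\cap\mathsf{coAM}$ (Mahmoody and Xiao, 2010). The problem is therefore not NP-hard unless the polynomial hierarchy collapses.

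**Corollary 4.2.** *Unless $\mathsf{SZK}=\mathsf{BPP}$, no polynomial-time procedure can do either of the following for every variance-fitting problem and every $\tau$:*

*(i) estimate $\mathcal L'(\tau)$ with polynomial variance and bias at most $d/300$;*

*(ii) return an efficiently computable $\hat s$ with $\mathbb E_{q_\tau}\|\hat s-\nabla\log q_\tau\|^2\le10^{-5}d$.*

Part (i) rules out a generally efficient unbiased gradient estimator with polynomial variance. This remains so when all weights are trainable, because $\mathcal L'(\tau)$ is one coordinate of the full gradient. In part (ii), the zero function has error at most $2d$. In the worst case, efficient score learning improves on it by only a constant factor.

We next remove the complexity assumption. A *query* returns the generator's value and any of its derivatives at a chosen input. Queries may be adaptive, and all other computation is free. This model includes SIVI, UIVI, AISIVI and DIVI, with arbitrarily large auxiliary networks.

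**Theorem 4.3.** *Consider families with a scalar standard deviation $\sigma_\phi$, independent of $\epsilon$, and $\|\mu_\phi(\epsilon)\|^2\le\rho d\sigma_\phi^2$. Put*
$$\mathcal C=\frac d2\log(1+\rho).$$

*(a) Under the bounds in Assumption 1, a $\delta$-stationary point can be found from values of the SIVI surrogate using*
$$\exp\!\Big(\mathcal C+O\big(\sqrt{\mathcal C\log N}+\log N\big)\Big)$$
*queries.*

*(b) For every $\rho>0$ there is $\kappa>0$ with the following property. For every $\eta\in(0,1)$ and all large $d$, finding a $\kappa d$-stationary point requires at least $e^{(1-\eta)\mathcal C}$ queries. This holds for an isotropic Gaussian posterior and a smooth $\operatorname{poly}(d)$-Lipschitz mean, with only the variance trainable.*

For fixed $\rho$ and $N=\operatorname{poly}(d)$, the optimal cost is thus $(1+\rho)^{d/2+o(d)}$. Part (a) also gives a polynomial bound whenever $\mathcal C=O(\log N)$.

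When the posterior is Gaussian, one could discard the given family and sample directly. Our last result shows that no such escape exists in general. It uses the symmetric external Diffie–Hellman assumption (SXDH; see Groth and Sahai, 2008).

**Assumption 2 (SXDH).** One can efficiently generate groups $\mathbb G_1,\mathbb G_2$ of prime order $P$ with an efficient nondegenerate bilinear pairing, such that decisional Diffie–Hellman is hard in both groups. Elements of $\mathbb G_1$ have unique, efficiently recognizable encodings of length $O(\log P)$.

**Theorem 4.4.** *Under Assumption 2, one can efficiently generate random instances in arbitrarily large dimensions $d$, each consisting of a posterior $p$ and a one-parameter semi-implicit family. They satisfy Assumption 1 with $N=\operatorname{poly}(d)$ and have the following properties.*

*(a) The ELBO is concave. From any initialization, $\operatorname{poly}(d)$ steps of exact projected gradient ascent give $\mathrm{KL}(q_\phi\|p)\le1/d$.*

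*(b) Give any randomized polynomial-time algorithm the complete instance, and let $\nu$ be the law of the point it outputs. Averaged over instances,*
$$\mathbb E\,\mathrm{KL}(\nu\|p)=\Omega(d),\qquad\mathbb E\,\mathrm{TV}(\nu,p)\ge\tfrac12-o(1).$$

The algorithm in (b) may train a new network with any objective and then sample from it. All proofs are in Appendix A.

## 5 Related Work

**Guarantees for semi-implicit VI.** Wang et al. (2026) and Zhang et al. (2024) prove stationarity bounds that depend on score accuracy. Huix et al. (2024) analyze explicit finite mixtures, whose scores are computable. Kernel SIVI has a stationarity guarantee for a Stein discrepancy objective, which admits unbiased gradients (Cheng et al., 2024; Yu et al., 2026). Theorem 4.1 shows that the exact ELBO has no general polynomial-time counterpart unless $\mathsf{SZK}=\mathsf{BPP}$. The lower bounds of Park et al. (2026) for Gaussian VI count queries to the target, which is known in our setting.

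**Hardness of entropy and score estimation.** The closest complexity results are Facts 1 and 2, which concern entropy values of noiseless discrete samplers. Repetition followed by hashing is a standard device in that literature. Song (2024) proves cryptographic hardness of score estimation from samples, and Gupta et al. (2024) prove hardness of posterior sampling with diffusion priors. McAllester and Stratos (2020) limit sample-based lower bounds on mutual information. Goldfeld et al. (2020) give exponential upper and lower bounds, with different exponents, for estimating Gaussian-smoothed entropy. Our results concern optimization, hold at constant signal-to-noise ratio, and identify the exact query exponent.

**Techniques.** Lemma A.2 is a standard random-coding estimate from the theory of channel resolvability (Hayashi, 2006; Hou and Kramer, 2013). The threshold behavior of good codes in Gaussian noise is also known (Peleg et al., 2007). Moment matching for collision counts follows Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Wu and Yang (2016). The hidden subspaces in Theorem 4.4 use the dual-basis technique of pairing-based cryptography (Okamoto and Takashima, 2009).

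## 6 Conclusion

Local optimization of the exact semi-implicit ELBO has exactly the complexity of statistical zero knowledge, and its query complexity is governed by channel capacity. Consequently, unless $\mathsf{SZK}=\mathsf{BPP}$, no efficient algorithm can remove the score-error term of the DIVI analysis under smoothness and moment assumptions alone.

These results concern constructed instances and do not contradict the empirical success of DIVI. The hard generators have high-dimensional inputs and polynomially large Lipschitz constants. The stationarity lower bounds keep the mean network fixed. Theorem 4.4 permits retraining but uses a multimodal posterior. We leave open whether a dimension-free Lipschitz bound on the generator makes the problem tractable.

## A Proofs

### A.1 Auxiliary Lemmas

Let $m$ be bounded and independent of $u$. Let $q$ be the law of $z=m+\sqrt\tau u$, and put $J=\mathbb E\|\nabla\log q(z)\|^2$. Differentiating the mixture density gives
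$$\nabla\log q=-\frac{\mathbb E[u\mid z]}{\sqrt\tau},\qquad\nabla^2\log q=\frac{\operatorname{Cov}(u\mid z)-I}{\tau}.\tag{1}$$
In particular, $J\le d/\tau$. We also use the classical heat-flow identities (see Villani, 2000)
$$\partial_\tau h(q)=J/2,\qquad\partial_\tau^2h(q)=-\tfrac12\mathbb E\|\nabla^2\log q\|_F^2.\tag{2}$$

The first lemma is a form of Wasserstein continuity of entropy (Polyanskiy and Wu, 2016).

**Lemma A.1.** *If $(m,m')$ is bounded and independent of $u$, then*
$$|h(m+\sqrt\tau u)-h(m'+\sqrt\tau u)|\le\sqrt{d/\tau}\,\big(\mathbb E\|m-m'\|^2\big)^{1/2}.$$

*Proof.* Let $z_s=m+s(m'-m)+\sqrt\tau u$ have density $q_s$. Then $\partial_sh(q_s)=-\mathbb E[\nabla\log q_s(z_s)\cdot(m'-m)]$. Apply Cauchy–Schwarz and $J\le d/\tau$. ∎

**Lemma A.2.** *Let $Y$ take finitely many values, with mass function $\pi$. Independently of $Y$, let $c(y)$ be pairwise independent random codewords with a common law. Write $W(z\mid x)=\mathcal N(z;x,\tau I)$, and let $r$ be the output density for one random codeword. For $z=c(Y)+\sqrt\tau u$, put $\imath=\log[W(z\mid c(Y))/r(z)]$. The mutual information $I_c=I(Y;z)$ for a fixed codebook satisfies*
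$$\mathbb E I_c\ge\mathbb E\min\{-\log\pi(Y),\ \mathbb E\imath\}-\sqrt{\operatorname{Var}\imath}-\log2.$$

*Proof.* Let $q_c=\sum_y\pi(y)W(\cdot\mid c(y))$. Given $(Y,c(Y),z)$, each other codeword retains its original law. The conditional mean of $q_c(z)$ is therefore at most $\pi(Y)W(z\mid c(Y))+r(z)$. Jensen's inequality gives
$$\mathbb EI_c\ge-\mathbb E\log\big(\pi(Y)+e^{-\imath}\big)\ge\mathbb E\min\{-\log\pi(Y),\imath\}-\log2.$$
Replacing $\imath$ by its mean costs at most its standard deviation. ∎

In both applications, codewords have i.i.d. coordinates. Hence $\imath$ is a sum of $d$ i.i.d. terms, and $\operatorname{Var}\imath=O(d)$.

**Lemma A.3.** *Under Assumption 1, a $\delta$-stationary point can be found from $\operatorname{poly}(N)$ gradient estimates with error at most $\delta/4$. It can also be found from $\operatorname{poly}(N)$ estimates of $h(q_\phi)$ with sufficiently small inverse-polynomial error.*

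*Proof.* Given a gradient estimate $\hat g$, let $\hat G=L[\Pi(\phi+\hat g/L)-\phi]$. Then $\|\hat G-G\|\le\delta/4$, so we may stop if $\|\hat G\|\le3\delta/4$.

Otherwise move to $\phi+\hat G/L$. The projection inequality gives $\langle\hat g,\hat G\rangle\ge\|\hat G\|^2$. By smoothness, the ELBO increases by at least
$$\frac1L\Big(\frac{\|\hat G\|^2}2-\frac{\delta\|\hat G\|}4\Big)\ge\frac{3\delta^2}{32L}.$$
Assumption 1 implies $|\mathcal L|\le\operatorname{poly}(N)$, which bounds the number of steps.

For the second claim, $\mathbb E\log p(\mathcal D,z)$ can be estimated by Monte Carlo, since the integrand has polynomial variance. If values of $\mathcal L$ have error $\zeta$, a one-sided difference of length $a$ inside the box has error at most $2\zeta/a+La/2$ per coordinate. Inverse-polynomial $a$ and $\zeta$ suffice. ∎

Taking medians of repeated estimates makes all estimates in this lemma simultaneously accurate with high probability.

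### A.2 Proof of Proposition 3.1

We have $\mathcal L(\tau)=\text{const}-d\tau/2+h(q_\tau)$. By (2), $\mathcal L'=(J-d)/2$, and $0\le J\le2d$. By (1),
$$\mathbb E\|\nabla^2\log q\|_F^2\le\frac{\mathbb E\|u\|^4+d}{\tau^2}\le16d^2.$$
The same quantity is at least $(\mathbb E\Delta\log q)^2/d=J^2/d$. Since $\mathbb E[z\cdot\nabla\log q]=-d$, Cauchy–Schwarz gives $J\ge d^2/\mathbb E\|z\|^2\ge4d/5$. Both bounds on $\mathcal L''$ now follow from (2).

The moment bounds follow from (1), the bound on $\mu$, and $\mathbb E\|u\|^4=d(d+2)$. ∎

### A.3 Proof of Proposition 3.2

**The network.** Let $\Omega$ be the event that $d^{-4}\le|\epsilon_i|\le d$ for every seed coordinate. Its probability is at least $1-d^{-2}$. On $\Omega$, two ReLUs compute each bit $\mathbf 1\{\epsilon_i>0\}$ exactly. ReLU gates then simulate the Boolean circuit for $c(Y)$, and a final clipping enforces the bound on $\mu$.

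Now suppose $f$ has degree at most three. Each coordinate of $T(Y)$ is then the parity of a sum of at most $K=O(d^3)$ monomials, each involving at most three seed bits.

Take the square wave of period $4d$ that equals $1$ on $(0,2d)$ and $0$ on $(-2d,0)$. Its Fejér mean of degree $D$ takes values in $[0,1]$ and approximates each seed bit on $\Omega$ within $O(d^5/D)$. A product of at most three such means is a sum of $O(D^3)$ sinusoids of linear forms in $\epsilon$, with bounded coefficients. Replace each sinusoid by a sufficiently fine piecewise-linear interpolant. One hidden layer of polynomial width and weights then approximates every monomial within $1/(4K)$ on $\Omega$.

The second hidden layer applies a piecewise-linear function to each approximate sum. Choose it to have range $[-1/2,1/2]$ and to equal $(-1)^k/2$ on $[k-1/4,k+1/4]$ for $0\le k\le K$. The output is exactly $c(Y)$ on $\Omega$.

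**The ELBO.** Let $I(\tau)=I(Y;c(Y)+\sqrt\tau u)$ and $F(\tau)=\frac d2(\log\tau-\tau)$. Since $\mathbb E\|\mu-c(Y)\|^2\le1/d$, Lemma A.1 gives
$$|\mathcal L(\tau)-\text{const}-F(\tau)-I(\tau)|\le\sqrt2.\tag{3}$$
The channel is memoryless, and the uniform law is optimal among inputs on $\{\pm1/2\}$. Hence, for every $T$ and $\tau$,
$$I(\tau)\le\min\{H(Y),\ d\,\mathfrak c(\tau)\}.\tag{4}$$

The codewords are uniform and pairwise independent. Also $\operatorname{Var}(\log\pi(Y))\le tn^2\le nd$. At $\tau_Y$ we have $\mathbb E\imath=H(Y)$, so Lemma A.2 gives
$$\mathbb E[H(Y)-I(\tau_Y)]=O(\sqrt{nd}).$$
This deficit is nonnegative. By Markov's inequality, with probability at least $0.99$, (4) is tight at $\tau_Y$ up to $O(\sqrt{nd})$.

It remains to bound the slopes of the envelope $F+\min\{H(Y),d\mathfrak c\}$. To the left of $\tau_Y\le15/16$, its slope is $\frac d2(1/\tau-1)\ge d/30$.

To the right, its slope is $\frac d2(J_1(\tau)-1)$, where $J_1$ is the Fisher information of the scalar channel output. Writing $s=1/(4\tau)$, equation (1) gives
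$$J_1(\tau)=\frac{1-s\big(1-\mathbb E\tanh^2(s+\sqrt s\,u_1)\big)}\tau\le\frac{1-s(1-s-s^2)}\tau.$$
Thus $J_1(7/8)\le2248/2401<15/16$. By (2), $J_1$ is nonincreasing, so the slope is at most $-d/32$. Combining these slopes with (3) and (4) proves the claim. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Part (a).** By Lemma A.3, it suffices to estimate $h(q_\phi)$. Choose an inverse-polynomial $\Delta\le1/N$, and let $Z=\lfloor z/\Delta\rfloor$ coordinatewise. Let $\bar q$ be obtained by averaging $q_\phi$ over each grid cell. Then
$$H(Z)+d\log\Delta-h(q_\phi)=\mathrm{KL}(q_\phi\|\bar q).$$
By joint convexity, the right side is at most the mean of the same divergence for the conditional Gaussians. Bounding the change of a Gaussian log density within a cell gives
$$0\le\mathrm{KL}(q_\phi\|\bar q)\le\sum_{j=1}^d\mathbb E\Big[N\Delta|u_j|+\frac{N^2\Delta^2}2\Big]\le2dN\Delta.$$

A polynomial-size circuit can generate truncated, finite-precision versions of $\epsilon$ and $u$, evaluate the generator, and round the result to $Z'\in\mathbb Z^d$. The Lipschitz bound allows exponentially small error in $z$ outside an exponentially unlikely tail event. Each coordinate of $z$ has density at most $N$, so crossing a grid boundary is also exponentially unlikely. Thus $\mathbb E\|Z-Z'\|_1$ can be made exponentially small.

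An integer variable with mean absolute value $a\le1$ has entropy $O(\sqrt a)$. Hence $|H(Z)-H(Z')|\le H(Z-Z')$ is exponentially small too. Fact 1 estimates $H(Z')$ to the required accuracy.

**Parts (b) and (c).** Work on the event in Proposition 3.2, and put $E=C\sqrt{nd}$. Suppose $|\tau-\tau_Y|>100E/d$. By concavity, $\mathcal L'(\tau)$ points toward $\tau_Y$, and
$$|\mathcal L'(\tau)|\ge\frac{\mathcal L(\tau_Y)-\mathcal L(\tau)}{|\tau-\tau_Y|}>\frac d{32}-\frac d{100}>\frac d{50}.$$
The gradient step has length at most $1/(16d)$, and $\tau_Y$ is at least $1/16$ from both endpoints. The projection is therefore inactive, and $\tau$ is not $(d/50)$-stationary.

Likewise, a point within $d^{1-\alpha}$ of the maximum satisfies $|\tau-\tau_Y|\le32(E+d^{1-\alpha})/d$. In either case, the error of Algorithm 1 is
$$O\big((E+d^{1-\alpha})/t\big)=O\big(n^{3/2}d^{-1/2}+nd^{-\alpha}\big).$$
A polynomial choice of $t$ makes this smaller than any prescribed constant. Each run succeeds with probability at least $0.66$, which medians amplify. Facts 1 and 2 give (b) and (c). ∎

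**Corollary 4.2.** Averaging an estimator as in (i) gives error at most $d/200$. Lemma A.3 then finds a $(d/50)$-stationary point, so $\mathsf{SZK}=\mathsf{BPP}$.

For (ii), project $\hat s(z)$ onto the ball of radius $2\|z\|+\sqrt d$. This ball contains the true score, so the error does not increase. By (1) and (2),
$$\mathcal L'(\tau)=-\frac1{2\sqrt\tau}\,\mathbb E\big[u\cdot(z+\nabla\log q_\tau(z))\big].$$
Substituting the projected $\hat s$ gives an estimator with polynomial variance. Its bias is at most $\sqrt{d/2}\,\sqrt{10^{-5}d}<d/300$, and the preceding argument applies. ∎

### A.5 Proof of Theorem 4.3

**Upper bound.** Fix $\phi$ and rescale so that $\sigma_\phi=1$. Draw $\epsilon_1,\dots,\epsilon_K$ independently, and generate $z$ from $\epsilon_1$. The entropy term of the SIVI surrogate is the mean of
$$\hat h=-\log\Big(\frac1K\sum_{k=1}^Kq(z\mid\epsilon_k)\Big).$$
Let $\imath=\log[q(z\mid\epsilon_1)/q(z)]$. For $0<\lambda\le1/2$,
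$$0\le h(q)-\mathbb E\hat h\le\mathbb E\log(1+e^{\imath}/K)\le\lambda^{-1}K^{-\lambda}\,\mathbb Ee^{\lambda\imath}.\tag{5}$$
The first inequality holds because, by symmetry, the difference is the expected KL divergence from the $K$-component mixture to $q$. The second is Jensen's inequality over $\epsilon_2,\dots,\epsilon_K$.

Let $r=\mathcal N(0,(1+\rho)I)$ and $\gamma=\rho/(1+\rho)$. The power constraint gives
$$\imath_r:=\log\frac{q(z\mid\epsilon_1)}{r(z)}\le\mathcal C+\frac{\mu(\epsilon_1)\cdot u}{1+\rho}+\frac\gamma2(d-\|u\|^2).$$
Use Cauchy–Schwarz and the bound $\mathbb Ee^{a(1-u_1^2)}\le e^{a^2}$ for $a\ge0$. For $s\ge0$ they give
$$\mathbb Ee^{s(\imath_r-\mathcal C)}\le e^{s^2\gamma d}\le e^{2s^2\mathcal C}.$$
Since $\mathbb E_q(r/q)^{2\lambda}\le1$, a second application of Cauchy–Schwarz yields $\mathbb Ee^{\lambda\imath}\le e^{\lambda\mathcal C+4\lambda^2\mathcal C}$. The bias in (5) is therefore at most $\zeta$ once
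$$\log K\ge\mathcal C+4\lambda\mathcal C+\lambda^{-1}\log\frac1{\lambda\zeta}.$$

We may assume $\rho\le N^4$. Take $\zeta=1/\operatorname{poly}(N)$ and $\lambda=\frac12\min\{1,\sqrt{\log N/\mathcal C}\}$. The variance of $\hat h$ is polynomial, because
$$0\le\hat h-\tfrac d2\log(2\pi)\le\|u\|^2/2+\log K.$$
Lemma A.3 proves (a).

**Lower bound: parameters.** Let the posterior be $\mathcal N(0,vI)$ with $v=1+\rho/2$, and put
$$\kappa_0=\frac12\min\Big\{\frac1{1+\rho/4}-\frac1v,\ \frac1v-\frac1{1+\rho}\Big\}>0.$$
The variance ranges over $[1,\tau_0]$, and $L=8d^2$. Choose $\tau_0\in(1,1+\rho/4]$ so close to $1$ that $M=(1+\rho/\tau_0)^{d/2}$ satisfies $\log M\ge(1-\eta/2)\mathcal C$. Put $k=\lceil2/\eta\rceil$, and let $\xi>0$ be a small constant chosen below.

There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,\infty)$ with equal first $k$ moments such that
$$\nu_0(\{0\})\ge1-\xi,\qquad\operatorname{supp}\nu_1\subset[1,\infty).$$
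To construct them, take nodes $a_0=0$, $a_1=1$ and $a_j=jB$ for $2\le j\le k+1$. The divided-difference weights $w_j=\prod_{l\ne j}(a_j-a_l)^{-1}$ alternate in sign and annihilate polynomials of degree at most $k$. Normalize $|w_j|$ over even $j$ to get $\nu_0$, and over odd $j$ to get $\nu_1$. As $B\to\infty$, we have $|w_0|\asymp B^{-k}$, while $|w_j|=O(B^{-k-1})$ for $j\ge2$. A large constant $B$ therefore suffices.

**Two random generators.** Given $\nu\in\{\nu_0,\nu_1\}$, proceed as follows.

1. For each node $a>0$, create an independent Poisson number of labels with mean $M\nu(\{a\})/a$. Give each of them weight $a/M$.
2. Give weight $\nu(\{0\})$ to the option of drawing a fresh label that is never reused. The total weight $S$ has mean $1$ and variance $O(1/M)$.
3. Choose $n=O(d)$ with $2^n\ge e^{2\mathcal C}$. Assign each $x\in\{\pm1\}^n$ an independent label $Y(x)$ using the normalized weights.
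4. Give each label an independent $\mathcal N(0,\rho I)$ codeword, projected onto the ball of radius $\sqrt{\rho d}$.

Fix a smooth, even, efficiently computable $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Define
$$\mu(\epsilon)=c\big(Y(\operatorname{sign}\epsilon)\big)\prod_{i=1}^n\psi(nd^2\epsilon_i).$$
This map is smooth and $\operatorname{poly}(d)$-Lipschitz, and it satisfies the power constraint. A query, with all derivatives, reveals at most one table entry. By Lemma A.1, the cutoff changes the entropy by $O(1)$.

**The generators are indistinguishable.** Given the weights, new table entries have independent labels, however the queries are chosen. It therefore suffices to compare sequences of independent draws.

Put $Q=M^{1-\eta/2}$ and $\theta=Q/M$, and draw a Poisson number of labels with mean $QS$. With probability $1-o(1)$ there are at least $Q/2$ draws. By Poisson thinning, the numbers of labels seen exactly $j\ge1$ times are independent Poisson variables with means
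$$\lambda_j(\nu)=Q\int e^{-\theta a}\frac{(\theta a)^{j-1}}{j!}\,\nu(da).$$
Expand the exponential. All terms of degree at most $k$ cancel between $\nu_0$ and $\nu_1$, so
$$\sum_j|\lambda_j(\nu_0)-\lambda_j(\nu_1)|\le2Q\sum_{s>k}\frac{(2\theta a_{k+1})^s}{s!}=O(Q\theta^{k+1})=o(1).$$
This bounds the total variation distance between the count vectors. Given the counts, the ordered sequence of codewords has the same law in both cases. Hence $Q/2$ queries distinguish the cases with advantage $o(1)$. For large $d$, we have $Q/2\ge e^{(1-\eta)\mathcal C}$.

**Their stationary points are separated.** Let $\pi$ be the law of $Y(x)$ for uniform $x$. Chernoff bounds give the following with probability $1-o(1)$.

- Under $\nu_0$, labels of probability $2^{-n}$ carry mass at least $1-2\xi$.
- Under $\nu_1$, there are at most $2M$ labels, each of probability $O(1/M)$.

Condition on such a table of labels, and let $I(\tau)=I(Y;c(Y)+\sqrt\tau u)$. Apply Lemma A.2 before projecting the codewords. By Lemma A.1, projection changes the mutual information by $O(\sqrt d)$ in expectation. We obtain
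$$\begin{aligned}
\nu_0:&\quad I(\tau)\le\tfrac d2\log(1+\rho/\tau),&\quad\mathbb EI(1)&\ge(1-2\xi)\mathcal C-O(\sqrt d),\\
\nu_1:&\quad I(\tau)\le\log(2M),&\quad\mathbb EI(\tau_0)&\ge\log M-O(\sqrt d).
\end{aligned}$$

Up to an additive constant and an $O(1)$ error, the ELBO is $\frac d2(\log\tau-\tau/v)+I(\tau)$. It therefore has an upper envelope with slope at most $-\kappa_0d$ under $\nu_0$, and at least $\kappa_0d$ under $\nu_1$. By Markov's inequality, with probability $0.99$ the envelope is attained at its higher endpoint within $200\xi\mathcal C+O(\sqrt d)$. Choose $\xi$ so that this is at most $\kappa_0(\tau_0-1)d/4$ for large $d$.

Under $\nu_0$, concavity now gives $\mathcal L'\le-\kappa_0d/2$ throughout the upper half of $[1,\tau_0]$. Under $\nu_1$, it gives $\mathcal L'\ge\kappa_0d/2$ throughout the lower half. Gradient steps have length $O(1/d)$, so the projection is inactive at these points. A $(\kappa_0d/3)$-stationary point thus identifies the case. An algorithm that finds one with probability $2/3$ has constant distinguishing advantage, which proves (b) with $\kappa=\kappa_0/3$. ∎

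### A.6 Proof of Theorem 4.4

**A recognizable set of hidden size.** Write $[X]_i$ for the entrywise exponentiation of a generator of $\mathbb G_i$ by a matrix $X$. Choose a uniform basis $t_1,t_2,t_3$ of $\mathbb F_P^3$, with dual basis $t_1^*,t_2^*,t_3^*$.

For $r,s\in\{1,2\}$, let $X$ have two independent uniform columns in the span of the first $r$ basis vectors. Let $X'$ have two independent uniform rows in the span of the last $s$ dual vectors. Denote the law of $([X]_1,[X']_2)$ by $\mathcal K_{r,s}$.

Decisional Diffie–Hellman says that, in the exponent, a uniform $2\times2$ matrix is indistinguishable from an outer product of two uniform vectors. Multiply such a challenge in $\mathbb G_1$ by $(t_1\ t_2)$, and generate $X'$ from $t_3^*$. Up to negligible statistical error, the two cases give $\mathcal K_{2,1}$ and $\mathcal K_{1,1}$. The symmetric argument in $\mathbb G_2$ compares $\mathcal K_{1,1}$ with $\mathcal K_{1,2}$. Hence $\mathcal K_{2,1}$ and $\mathcal K_{1,2}$ are indistinguishable.

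In these two distributions, condition on $\operatorname{rank}X=r$ and $\operatorname{rank}X'=s$, which fails with probability $O(1/P)$. Then $\operatorname{im}X=\ker X'$, and the set $[\operatorname{im}X]_1$ has size $P^r$. It can be sampled uniformly using $[X]_1$. Membership can be tested by pairing with $[X']_2$.

Draw one set from each distribution, and label the two sets $0$ and $1$ in random order. By a hybrid argument, no efficient algorithm identifies the larger set with probability above $1/2+o(1)$. Encode them as $S_0,S_1\subset\{\pm1\}^d$, with the first coordinate recording the label. Here $d=\Theta(\log P)$.

**The posterior.** With $\psi$ as in Appendix A.5, define
$$g(z)=\prod_{j=1}^d\big[\mathcal N(z_j;d,1)+\mathcal N(z_j;-d,1)\big],$$
$$\log p(\mathcal D,z)=\log g(z)+2d\,\mathbf 1\{\operatorname{sign}z\in S_0\cup S_1\}\prod_{j=1}^d\psi(z_j).$$
This function is smooth and efficiently computable, and it satisfies the growth bounds of Assumption 1.

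Every orthant has $g$-mass $1$, and for large $d$ at least half of it lies where $\prod_j\psi(z_j)=1$. The normalizing constant therefore satisfies
$$\tfrac12P^2e^{2d}\le p(\mathcal D)\le(P^2+P+1)e^{2d}.$$
Let $\mathcal H$ be the half-space in which the sign of $z_1$ is the label of the smaller set. Then
$$p(\mathcal H)\le\frac{Pe^{2d}+2^d}{P^2e^{2d}/2}\le\frac4P.\tag{6}$$

Let $q^*$ be the law of $d\cdot x+u$ for $x$ uniform on the larger set. Since $q^*\le g/P^2$,
$$\mathrm{KL}(q^*\|p)\le\log\frac{P^2+P+1}{P^2}+2d\,\Pr(\|u\|_\infty>d-1)=e^{-\Omega(d)}.\tag{7}$$

**The family.** Put $\omega=d^{-5}$. Using signs of Gaussian coordinates and a cutoff as in Appendix A.5, construct efficiently computable, polynomially Lipschitz maps $x_0(\epsilon),x_1(\epsilon)\in[-1,1]^d$. With enough seed bits and a narrow enough cutoff, the law of $x_b$ dominates $(1-\omega)\operatorname{Unif}(S_b)$.

Use a separate Gaussian coordinate to generate $V\sim\operatorname{Unif}[0,1]$. Let $\chi$ be a smooth, efficiently computable step from $0$ on $(-\infty,0]$ to $1$ on $[1,\infty)$. For $\phi\in[2\omega,1-\omega]$, set
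$$\mu_\phi=d\Big[x_0+\chi\Big(\frac{\phi-V}\omega\Big)(x_1-x_0)\Big],\qquad\sigma_\phi=1.$$
If $q^{(b)}$ is the law of $d\cdot x_b+u$, then
$$q_\phi=(1-\phi)q^{(0)}+(\phi-\omega)q^{(1)}+\omega\tilde q,$$
where $\tilde q$ does not depend on $\phi$. Consequently,
$$0\le-\mathcal L''(\phi)=\int\frac{(q^{(1)}-q^{(0)})^2}{q_\phi}\le\frac2\omega.$$

At one endpoint, $q_\phi$ is a mixture that gives weight at least $1-3\omega$ to $q^*$. Its other components are Gaussians $\mathcal N(m,I)$ with $\|m\|_\infty\le d$, each at KL divergence $O(d^3)$ from $p$. Convexity and (7) give
$$\min_\phi\mathrm{KL}(q_\phi\|p)=O(d^{-2}).$$
On an interval of length at most one, $T$ steps of projected gradient ascent on a concave $L$-smooth function leave a gap of at most $L/(2T)$. Taking $L=2/\omega$ and $T=2d^6$ proves (a) for large $d$.

**Efficient samplers fail.** The first coordinate of any efficiently generated point gives a guess for the label of the larger set. Indistinguishability therefore implies $\mathbb E\,\nu(\mathcal H)\ge1/2-o(1)$. By (6) and data processing,
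$$\mathrm{TV}(\nu,p)\ge\nu(\mathcal H)-\frac4P,\qquad\mathrm{KL}(\nu\|p)\ge\nu(\mathcal H)\log\frac P4-\log2.$$
Taking expectations and using $\log P=\Theta(d)$ proves (b). ∎
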